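# A Study on the Connectivity of the Path Encoding for Neural Architecture Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for neural architecture search (NAS) move between architectures by changing a few features of an encoding. White, Neiswanger, Nolen and Savani defined this subroutine for the path encoding and analyzed how far that encoding can be truncated. Most bit vectors are not the path encoding of any architecture. We ask whether perturbations that stay among realizable vectors can traverse the search space.

We consider cells with $n$ nodes and a fixed number $r\ge2$ of operations. Starting from almost every cell, no sequence of perturbations of at most $2^{cn}$ bits of the untruncated encoding can even change the depth. The perturbation size needed to connect all cells is $\Theta(\varphi_r^n)$, where $\varphi_r$ is the $r$-step Fibonacci constant. This is a constant fraction of the diameter of the space. If intermediate cells may be larger and edges are not capped, single-bit changes suffice with $2n-1$ nodes, while polynomial-size changes require $2n-O(\log n)$ nodes. Without extra nodes, the encoding truncated at path length $x$ is connected by polynomial-size changes if and only if $x=O(\log n)$.

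## 1 Introduction

A NAS algorithm typically searches over cells, which are directed acyclic graphs (DAGs) with an operation on each node. White et al. [1] isolated three subroutines that depend on how a cell is encoded: sampling, perturbing, and training a predictor. Their theory concerns truncation of the path encoding, which has one bit for each sequence of operations that might occur on an input–output path. For random cells with $n$ nodes and $k$ expected edges, they showed that the expected fraction of paths retained moves from near zero to near one at path length $\Theta(k/n)$.

For the perturbation subroutine, retaining the paths is not enough. Small changes must also lead from one architecture to another. Under the adjacency encoding they do, one edge or operation at a time. Under the path encoding, a changed vector need not describe any cell of the permitted size. This raises the question: *how many bits must a perturbation change before the search space becomes connected?*

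We show that the answer is exponential, both in the worst case and for a uniformly random cell. The reason is that a deep cell shares its nodes among exponentially many paths. To add or delete only a few long paths, it must give them a private route, and there are too few nodes for that. We also determine how many extra nodes, or how much truncation, remove the obstruction.

**Our contributions.** Throughout, the number of operations $r\ge2$ is fixed.

- We prove that random cells with fixed edge probability $p\in[1/2,1)$ are trapped under perturbations of $2^{cn}$ bits of the untruncated encoding. The same holds for every fixed $p\in(0,1)$ if $r$ is large enough. For $1/n\le p\le1/(6\sqrt n)$, random cells are instead joined by single-bit changes.
- We find the worst-case perturbation size up to a constant factor. We also find the number of nodes needed to make it polynomial, up to an additive $O(\log n)$.
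- We give a limit on what truncation can achieve. When $k=\omega(n\log n)$, no truncation length both retains a constant expected fraction of the paths and connects the $n$-node space by polynomial-size perturbations.

## 2 Related Work

**Encoding schemes.** The path encoding and its truncation come from BANANAS [2]. The experiments in [1] generally favor adjacency encodings for perturbation and path encodings for prediction. Later work compares further encodings for prediction [3]. We know of no earlier bounds on the connectivity of the set of realizable path encodings.

**Finite automata.** A path encoding is the language of an acyclic nondeterministic automaton. Our main lemma is an error-tolerant form of the fooling set method of Birget [4] and Glaister and Shallit [5]. One of our examples is modeled on bideterministic automata, whose minimality was proved by Tamm and Ukkonen [6]. Our upper bounds adapt two known constructions: copying states along a word in order to remove it [7], and joining two tries to realize an arbitrary set of short words [8].

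**Random DAGs and subsequences.** The sampler in [1] produces Barak–Erdős graphs. We use their *posts*, studied by Alon, Bollobás, Brightwell and Janson [9]. Their longest paths are understood more precisely than we need [10, 11], and we include a short estimate for completeness. The constant $\varphi_r$ is the known growth rate of the maximum number of distinct subsequences of a word [12].

## 3 Perturbing the Path Encoding

Let $\Sigma=\{1,\dots,r\}$. A *cell with $n$ nodes* has an input $0$, an output $n+1$, and nodes $1,\dots,n$ with labels in $\Sigma$. Edges go from smaller to larger indices, and there is at least one input–output path. We do not count the input and output as nodes.

Each input–output path spells a word of labels. The *path encoding* $L(G)$ is the set of these words, which we identify with its indicator vector. The direct input–output edge spells the empty word $\varepsilon$. The *depth* of $G$ is the greatest length of a word in $L(G)$. *Truncation at $x$* keeps the words of length at most $x$.

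An *$m$-perturbation* replaces the encoding of one cell by the encoding of another that differs from it in at most $m$ words. For $N\ge n$, the *mutation radius* $\rho(n,N)$ is the least $m$ such that any two cells with at most $n$ nodes are joined by $m$-perturbations through cells with at most $N$ nodes. We write $\rho_x(n,N)$ for the same quantity under truncation at $x\ge1$.

We place no cap on the number of edges. Our lower bounds remain valid under any cap that admits the starting cell. Constants may depend on $r$, and on $p$ when $p$ is fixed. Full proofs are in Appendix A.

### 3.1 Random architectures

Let $G(n,p,r)$ have uniform independent labels and independent edges of probability $p$, conditioned on having an input–output path. This is the sampler of [1], with $k=p\binom{n+2}{2}$. For $p=1/2$ it is uniform on all cells. "With high probability" means with probability tending to one as $n\to\infty$.

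**Theorem 1.** *For every $p\in(0,1)$ there is an $r_0(p)$ with the following property. Fix $r\ge2$, and suppose that $p\ge1/2$ or $r\ge r_0(p)$. There is a $c>0$ such that, with high probability, $G=G(n,p,r)$ satisfies the statements below. Here $\mathcal I$ is the set of untruncated encodings reachable from $L(G)$ by any number of $2^{cn}$-perturbations through cells with at most $n$ nodes.*

1. *Some set of at least $2^{cn}$ words is contained in every member of $\mathcal I$.*
2. *If $p\ge1/2$, every member of $\mathcal I$ has the same depth as $G$.*
3. *If $p=1/2$, at most a $2^{-n/13}$ fraction of all $n$-node cells have their encoding in $\mathcal I$.*

**Proof sketch.** For $p\ge1/2$, a longest path uses more than half of the nodes and has exponentially many variants near each end. A cell with a nearby encoding must devote a separate node to each position in the middle of this path. Accepting a longer word, or omitting a few of the variants, requires a second route of that length. The two routes do not fit in $n$ nodes. For smaller $p$ and large $r$, we use the labels to show that nearly all nodes are indispensable. ∎

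The subroutine in [1] resamples each feature independently, so it has some chance of making a large jump. This does not help.

**Corollary 2.** *In the setting of Theorem 1, apply this subroutine to the one-hot vector of a member of $\mathcal I$, with any mutation factor. The probability that the result lies outside $\mathcal I$ and encodes a cell with at most $n$ nodes is at most $2^{O(n^2)-2^{cn}}$.*

**Proof.** Each bit flips independently with probability at most $1/2$. There are $2^{O(n^2)}$ possible targets, and each requires more than $2^{cn}$ specified flips. ∎

A search that discards unrealizable vectors therefore needs doubly exponentially many calls to leave $\mathcal I$ by perturbation. Sparse random cells behave differently.

**Theorem 3.** *If $1/n\le p\le1/(6\sqrt n)$, then with high probability two independent samples of $G(n,p,r)$ are joined by $1$-perturbations through cells with at most $n$ nodes.*

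**Proof sketch.** Such a cell has enough unused nodes to build a private route for any one word. ∎

### 3.2 The scalability of the mutation radius

Let $\varphi_r\in(1,2)$ satisfy $\sum_{j=1}^r\varphi_r^{-j}=1$. For example, $\varphi_2\approx1.618$ and $\varphi_3\approx1.839$.

**Theorem 4.** *We have $\rho(n,n)=\Theta(\varphi_r^n)$. The largest Hamming distance between path encodings of $n$-node cells is also $\Theta(\varphi_r^n)$.*

**Proof sketch.** Label the nodes cyclically and join each to the next $r$. Every $n$-node cell either contains all the words of this cell or misses a constant fraction of them. ∎

One remedy is to let the search pass through larger cells. It works only when the number of nodes is essentially doubled.

**Theorem 5.** *We have $\rho(n,2n-1)=1$, and for $1\le t\le n$,*
$$\frac{2^{t/8}}{4n}\le\rho(n,2n-t)\le2\varphi_r^{\,t}.$$

**Proof sketch.** An extra chain of nodes lets us delete words in lexicographic order. For the lower bound, take a long chain with a few two-node layers at each end. ∎

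The other remedy is truncation.

**Theorem 6.** *There is a constant $C$ such that the following hold for all sufficiently large $n$.*

1. *If $x\le2\log_r n-5$, then $\rho_x(n,n)=1$.*
2. *For every $x$, we have $\rho_x(n,n+x-1)=1$.*
3. *If $C\log n\le x\le n$ and $n\le N\le n+x/25$, then $2^{x/50}\le\rho_x(n,N)\le2r^x$.*

**Proof sketch.** In the first range, every nonempty set of words is realizable. The second part uses lexicographic deletion. For the third, we insert into the chain a shallow block that uses up nearly all remaining nodes and cannot be compressed. ∎

Thus $\rho_x(n,n)$ is polynomially bounded exactly when $x=O(\log n)$. By [1], retaining a constant expected fraction of the paths requires $x=\Omega(k/n)$. These requirements are incompatible when $k=\omega(n\log n)$. The examples for Theorems 4–6 all have $O(n)$ edges.

## 4 Conclusion

The realizable path encodings of $n$-node cells split into classes that are exponentially far apart, and almost every cell lies in a class containing an exponentially small fraction of all cells. Doubling the node budget, or truncating at logarithmic length, reduces the required perturbation size to a polynomial.

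Our results are asymptotic, so they do not by themselves explain experiments on small benchmarks. They also do not restrict restarts, or decoders that replace an unrealizable vector by a distant realizable one. For random cells, we leave open the truncated encoding and the parameter range between Theorems 1 and 3.

## 5 Broader Impact

This work is theoretical. It may save computation by identifying perturbation schemes that cannot explore a large search space.

## A Details from Section 3 (Perturbing the Path Encoding)

Write $\varphi=\varphi_r$. A *prefix of a node* is a word spelled by a path from the input to that node, including its label. A *suffix of a node* is a word spelled by a path from that node to the output, excluding its label. Any prefix of a node followed by any suffix of the same node belongs to the encoding. Juxtaposition of sets of words denotes concatenation.

### A.1 Rigidity

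The following lemma turns approximate agreement with two sets of words into exact agreement.

**Lemma A.1.** *Let $A,B$ be sets of words, and let $Z$ be a finite set whose elements have labels in $\Sigma$. For each $z\in Z$, let $U_z,V_z$ be sets of at least $M$ words. Assume that every word of $U_z$ ends in the label of $z$, that $U_zV_z\subseteq A$, and that the following hold.*

*(i) If $z\ne z'$ have the same label, then $U_zV_{z'}\subseteq B$ or $U_{z'}V_z\subseteq B$.*

*(ii) Every $w\in B$ has at least $d$ positions $i$ such that, for all $z\in Z$ with label $w_i$, either $U_zw_{>i}\subseteq B$ or $w_{\le i}V_z\subseteq B$.*

*(iii) Every $w\in A$ belongs to $U_zV_z$ for at least $d$ elements $z\in Z$.*

*Suppose that $N<|Z|+d$ and $(N+1)m<M$. If a cell $G'$ with at most $N$ nodes misses at most $m$ words of $A$ and contains at most $m$ words of $B$, then $A\subseteq L(G')$ and $B\cap L(G')=\emptyset$.*

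**Proof.** *Step 1: assigning nodes.* Fix $z$ and choose $M$-element subsets of $U_z$ and $V_z$. Of the resulting $M^2$ pairs $(u,v)$, at most $mM$ have $uv\notin L(G')$. For every other pair, some node of $G'$ has prefix $u$ and suffix $v$.

A node with at most $m$ prefixes in $U_z$, or at most $m$ suffixes in $V_z$, accounts for at most $mM$ pairs. Since $(N+1)mM<M^2$, some node $y(z)$ has more than $m$ of each. Its label is that of $z$. The nodes $y(z)$ are distinct, since otherwise (i) would give more than $m$ words in $B\cap L(G')$.

*Step 2: no word of $B$ occurs.* Suppose that a path of $G'$ spells $w\in B$. If its node at one of the positions in (ii) were some $y(z)$, we would again obtain more than $m$ words in $B\cap L(G')$. The path therefore has $d$ nodes outside $y(Z)$. This contradicts $N<|Z|+d$.

*Step 3: every word of $A$ occurs.* Say that a node *represents* $z$ if it has a prefix in $U_z$ and a suffix in $V_z$. Every $z$ has a representative. By (i) and Step 2, no node represents two elements of $Z$.

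Suppose that $w\in A\setminus L(G')$. For each of the $d$ elements $z$ in (iii), write $w=uv$ with $u\in U_z$ and $v\in V_z$. Since $M>m$, there are $u'\in U_z$ and $v'\in V_z$ with $uv',u'v\in L(G')$. These give one representative of $z$ with prefix $u$ and one with suffix $v$. The two are different because $uv\notin L(G')$. So $G'$ has at least $|Z|+d$ nodes, a contradiction. ∎

By induction, the property of containing $A$ and avoiding $B$ survives any number of $m$-perturbations through cells with at most $N$ nodes. This also holds under truncation at $x$, provided all words of $A\cup B$ have length at most $x$.

**Lemma A.2.** *Let $G$ have depth $\ell$, and let $UgV\subseteq L(G)$ consist of words of length $\ell$, where $g$ is a word of length $d$ and $|U|,|V|\ge M$. Suppose that $N<2d$ and $(N+1)m<M$. Every encoding reachable from $L(G)$ by $m$-perturbations through cells with at most $N$ nodes contains $UgV$ and has depth $\ell$.*

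**Proof.** Take $A=UgV$, and let $B$ contain all words longer than $\ell$. Put $Z=\{1,\dots,d\}$, $U_z=Ug_{\le z}$ and $V_z=g_{>z}V$. Condition (i) holds because $U_{z'}V_z\subseteq B$ for $z<z'$, and (iii) is immediate. For (ii), at any position $i$, the word lengths in $U_zw_{>i}$ and $w_{\le i}V_z$ sum to $|w|+\ell>2\ell$. One of them therefore exceeds $\ell$. ∎

### A.2 Counting and deleting words

The next fact is a form of Kraft's inequality; compare [12].

**Fact A.3.** *A prefix-free set of subsequences of a word of length $t$ has at most $\varphi^t$ members. The word has fewer than $2\varphi^{t+1}$ distinct subsequences.*

**Proof.** We use induction on $t$. A prefix-free set containing $\varepsilon$ has one member. Otherwise, split the set by first letter. The first occurrences $j_a$ of the letters $a$ are distinct, so the set has at most $\sum_a\varphi^{t-j_a}\le\varphi^t$ members.

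The subsequences whose leftmost embedding ends at position $j$ form a prefix-free set of subsequences of the first $j$ letters. The total number is therefore at most $\sum_{j=0}^t\varphi^j<2\varphi^{t+1}$. ∎

**Lemma A.4.** *Let $G$ have $n$ nodes and let $s\ge0$. There is a sequence from $L(G)$ to $\{\varepsilon\}$ through cells with at most $n+s$ nodes. Each step changes at most one word, or deletes words of $L(G)$ that share their first $s+1$ letters.*

**Proof.** First add the input–output edge. Order words lexicographically, with each word preceding its extensions. For $1\le|u|\le s+1$, define
$$L_u=\{\varepsilon\}\cup\{w\in L(G):w\ge u\}.$$
A word is at least $u$ exactly when it begins with $u$, or with $u_{<i}a$ for some $i\le|u|$ and $a>u_i$.

To realize $L_u$, replace the edges leaving the input by the input–output edge and a new chain $c_0,c_1,\dots,c_{|u|-1}$. Here $c_0$ is the input, and $c_i$ has label $u_i$ for $i\ge1$. Join $c_{i-1}$ to each node that has a prefix $u_{<i}a$ in $G$ with $a>u_i$. Also join $c_{|u|-1}$ to each node that has prefix $u$ in $G$. The resulting cell has encoding $L_u$ and at most $s$ new nodes.

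Let $u$ run through its possible values in increasing order, and finish with $\{\varepsilon\}$. Moving past $u$ deletes at most the word $u$ if $|u|\le s$. Otherwise it deletes the words beginning with $u$. ∎

### A.3 Random architectures

**Proof of Theorem 1.** Put $q=1-p$. Generate the labels and edges on all of $\mathbb Z$, and restrict to $[0,n+1]$. An input–output path exists with high probability, so we may ignore the conditioning.

Call $z$ a *post* if every smaller integer has a path to $z$ and $z$ has a path to every larger integer. A *diamond* is an interval $[z,z+3]$ such that:

- its endpoints are posts;
- its two middle nodes are each joined to both endpoints;
- the middle nodes are nonadjacent and have different labels.

A diamond occurs with positive probability. Indeed, besides the local pattern, it suffices that every $y<z$ has an out-neighbor in $(y,z]$ and every $y>z+3$ has an in-neighbor in $[z+3,y)$. These events are independent, with joint probability
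$$p^4q(1-1/r)\prod_{j\ge1}(1-q^j)^2>0.$$
We repeatedly use the ergodic theorem: the frequency of the translates of an event, in any prescribed interval of linear length, converges in probability to the probability of the event.

*The case $p\ge1/2$.* We first bound the depth $\ell$. Let $b_0=0$, and let $b_1$ be its first out-neighbor. Given $b_{j-1}$ and $b_j$, put $S=\{b_j,b_j+1\}$ if the edge $(b_{j-1},b_j+1)$ is present, and $S=\{b_j\}$ otherwise. Let $b_{j+1}$ be the first node with an in-neighbor in $S$. By induction, a path with $j$ edges leads from $0$ to $b_j$.

Each step examines only edges entering $(b_j,b_{j+1}]$. The increments for $j\ge1$ are thus independent and identically distributed, with mean
$$1+\frac{qp}{1-q^2}+\frac{q^2}{p}=1+\frac q{1+q}+\frac{q^2}{p}\le\frac{11}6.$$
With high probability there is a post in $(0.999n,n]$, through which every earlier node reaches the output. The law of large numbers then gives $\ell\ge0.54n$ with high probability.

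A longest input–output path visits every post in $[1,n]$, since an edge passing over a post could be replaced by a longer path. It uses exactly one middle node of each diamond in $[1,n]$, and either node will do. With high probability, each of $[1,n/100]$ and $(99n/100,n]$ contains $\Omega(n)$ diamonds.

Fix a longest path and vary its choices in these diamonds. This gives a set $UgV$ of longest words with $|U|,|V|\ge2^{\Omega(n)}$ and $|g|\ge0.51n$. Lemma A.2 with $N=n$ proves parts 1 and 2 for small enough $c$.

Now let $p=1/2$, and fix a word in $UgV$. An independent unconditioned sample contains it with probability at most
$$\binom n\ell(2r)^{-\ell}\le2^n4^{-0.54n}=2^{-0.08n}.$$
Conditioning changes this bound by a factor $1+o(1)$, which proves part 3.

*The case of large $r$.* Let $\gamma\in(0,1]$ be the probability that $0$ is a post. It depends only on $p$. A *block* is a closed interval between consecutive posts, and it is *clean* if its labels are distinct. Blocks are almost surely finite and do not depend on the labels. We can therefore choose $r_0(p)\ge4$ so that, for $r\ge r_0(p)$, a given node lies in no clean block with probability less than $\gamma/10$.

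Put $\eta=\gamma/10$. With high probability, both $[1,\eta n]$ and $((1-\eta)n,n]$ contain $\Omega(n)$ clean diamonds. Treat the interval from the input to the first post in $[1,n]$ as an unclean block. Do the same for the interval from the last such post to the output.

Form $H\subseteq G$ by keeping all edges inside clean blocks, and one longest path between the endpoints of each unclean block. Let $Z$ be the nodes of $(\eta n,(1-\eta)n]$ lying in clean blocks, and let $d$ be the number of posts in $Z$. With high probability,
$$n-|Z|\le(0.3\gamma+o(1))n,\qquad d\ge(0.7\gamma-o(1))n,$$
so $n<|Z|+d$. Let $U_z,V_z$ be the prefixes and suffixes of $z$ in $H$. The clean diamonds give $|U_z|,|V_z|\ge2^{\Omega(n)}$.

Set $A=L(H)$. A *jump* moves from a node of $Z$ to a smaller node of $Z$ with the same label, and reads no letter. Let $B$ be the words spelled by input–output walks that use edges of $H$ and at least one jump.

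Condition (i) of Lemma A.1 is immediate. Condition (iii) holds because every input–output path of $H$ visits every post. For (ii), a walk spelling $w\in B$ first enters each post $z'\in Z$ by an edge, and these entries give $d$ distinct positions $i$. Let $z\in Z$ have the label of $z'$.

- If $z>z'$, inserting a jump shows that $U_zw_{>i}\subseteq B$.
- If $z<z'$, inserting a jump shows that $w_{\le i}V_z\subseteq B$.
- If $z=z'$, one of these inclusions holds because the walk already has a jump before or after this entry.

It remains to show that $B\cap L(G)=\emptyset$. Suppose that a path of $G$ spells the same word as such a walk. Compare their locations whenever the walk is not in the interior of an unclean block. We claim that the path is never behind the walk, and is strictly ahead after the first jump.

Both start at $0$, and a jump makes the inequality strict. Suppose that the walk moves from $y$ to $z$ while the path moves from $y^*\ge y$ to $z^*$.

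- Suppose the move is an edge in a clean block. Then $z^*>y$ has the label of $z$, so $z^*\ge z$. If $y^*>y$, then $y^*$ lies beyond the block, since it has the label of $y$. Hence $z^*>z$.
- Suppose the move crosses an unclean block, and that $z^*\le z$. The path segment extends to a path from $y$ to $z$. This follows from the definition of a post, together with $y^*=0$ in the first block and $z^*=n+1$ in the last. The walk's crossing is a longest path, so $y^*=y$ and $z^*=z$.

This proves the claim. Both the walk and the path end at $n+1$, which is a contradiction. Lemma A.1 now proves part 1. ∎

**Proof of Theorem 3.** First omit the conditioning. Put $T=\lfloor1/(2p)\rfloor$, so that $3\sqrt n-1\le T\le n/2$. Each node $z\le T$ independently has no incoming edge with probability $(1-p)^z\ge1/2$. By Hoeffding's inequality, at least $T/3\ge\sqrt n-1$ nodes have no incoming edge, except with probability $e^{-\Omega(\sqrt n)}$.

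For $j=\lceil\sqrt n\rceil$, the depth is at least $j$ with probability at most $\binom njp^j\le(e/6)^j$. Conditioning multiplies these failure probabilities by at most $1/p\le n$, since the direct input–output edge has probability $p$.

Delete the $s$ nodes with no incoming edge. This leaves the encoding unchanged, and with high probability the depth is at most $s+1$. Lemma A.4 then joins each sample to $\{\varepsilon\}$ by single-word changes within $n$ nodes. ∎

### A.4 The mutation radius

**Proof of Theorem 4.** Every word of a cell is a subsequence of its label sequence. Fact A.3 therefore bounds the diameter, and hence the radius, by $4\varphi^{n+1}$.

For the lower bound, let $\sigma=12\cdots r12\cdots$ have length $n$. Let $H$ have label sequence $\sigma$, the edge $(n,n+1)$, and all edges $(y,z)$ with $0\le y<z\le n$ and $z-y\le r$. Different paths from the input spell different words, and each path is the leftmost embedding of its word in $\sigma$.

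Let $F_t$ count the compositions of $t$ into parts of size at most $r$, with $F_0=1$. The ratio $F_t/\varphi^{t-1}$ equals $(2/\varphi)^{t-1}$ for $1\le t\le r$. Each later ratio is a convex combination of the preceding $r$, with weights $\varphi^{-1},\dots,\varphi^{-r}$. The ratios thus exceed one for $2\le t\le r+1$, and never fall below the minimum of these $r$ values. Hence, for some $\delta>0$,
$$F_t=\Theta(\varphi^t),\qquad F_t\ge(1+\delta)\varphi^{t-1}\quad(t\ge2).$$

We show that any cell $G'$ with at most $n$ nodes either contains all words of $L(H)$ or misses $\Omega(\varphi^n)$ of them. Pad $G'$ with isolated nodes, and let $\tau$ be its label sequence.

Suppose that $\tau$ first differs from $\sigma$ at position $j$, and put $t=n-j$. The paths of $H$ through the edge $(j-1,j)$ spell words $u\sigma_jv$, with $F_{j-1}$ choices of $u$ and $F_t$ choices of $v$. The choices of $v$ form a prefix-free set.

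The leftmost embedding of $u$ in $\tau$ ends at $j-1$, so the next letter cannot be placed before $j+1$. If $t\le1$, none of these words embeds in $\tau$. If $t\ge2$, then $v$ must embed in the last $t-1$ letters, which at most $\varphi^{t-1}$ choices do by Fact A.3. In both cases, $G'$ misses $\Omega(\varphi^n)$ words.

Suppose instead that $\tau=\sigma$. In any embedding of a word of $L(H)$, each gap is congruent modulo $r$ to the corresponding gap of the leftmost embedding, and so is at least as large. The leftmost embedding already ends at $n$, so the embedding is unique. If $G'$ lacks an edge $(y,z)$ of $H$ with $z\le n$, it therefore misses $F_yF_{n-z}=\Omega(\varphi^n)$ words. If it lacks $(n,n+1)$, it misses them all. Otherwise it contains all of $L(H)$.

Every sequence from $L(H)$ to $\{\varepsilon\}$ thus has a step of size $\Omega(\varphi^n)$. ∎

**Proof of Theorem 5.** Apply Lemma A.4 with $s=n-t$. After its first $s+1$ letters, a word continues with a subsequence of the last $t-1$ labels. By Fact A.3, each step changes fewer than $2\varphi^t$ words. For $t=1$, each step changes at most one.

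For the lower bound, put $h=\lceil t/8\rceil-1$ and $d=n-4h$. The set $\{1,2\}^h\,1^d\,\{1,2\}^h$ is the encoding of a layered cell with $n$ nodes. Since $2n-t<2d$, Lemma A.2 shows that it cannot reach $\{\varepsilon\}$ unless
$$m\ge\frac{2^h}{2n-t+1}\ge\frac{2^{t/8}}{4n}.\qquad∎$$

**Proof of Theorem 6.** *Part 1.* Following [8], attach to the input a trie of all words of length at most $\lceil x/2\rceil$. Attach to the output a reversed trie of all words of length at most $\lfloor x/2\rfloor$. Together they have fewer than $4r^{\lceil x/2\rceil}\le n$ nodes. Each word of length at most $x$ can be added by one edge joining its two halves, and that edge adds no other word. Every nonempty set of such words is therefore an encoding. We can add $\varepsilon$ and then delete the other words one at a time.

*Part 2.* Apply Lemma A.4 with $s=x-1$. Among words sharing their first $x$ letters, at most one survives truncation.

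*Part 3.* The upper bound holds because there are fewer than $2r^x$ features. For the lower bound, put
$$\ell=\lfloor x/3\rfloor,\qquad h=\lfloor\ell/8\rfloor,\qquad b=\lceil\log_2n\rceil.$$
For large $C$, we have $h\ge2b$ and $h\ge x/25$. Given a nonempty $Q\subseteq\{1,2\}^b$, let
$$A=\{1,2\}^h\,\{gg:g\in Q\}\,1^{\ell-2h-2b}\,\{1,2\}^h.$$
Realize $A$ by a cell with $\ell$ layers. Use two nodes in each of the first and last $h$ layers. Use the trie of $Q$ for the first copy of $g$ and the reversed trie for the second, joining corresponding leaves. Use a chain for the run of ones.

For $|Q|=1$, this cell has $\ell+2h\le n$ nodes. For $Q=\{1,2\}^b$, it has more than $n$. Adding a word to $Q$ adds at most $2b$ nodes, so we may choose $Q$ with the number of nodes in $(n-2b,n]$.

Let $Z$ be the nodes outside the first and last $h$ layers, and let $U_z,V_z$ be their prefixes and suffixes. These sets have at least $M=2^h$ members. Put $d=\ell-2h\ge6h$. Since $|Z|>n-5h$, we have $N\le n+h<|Z|+d$. Finally, let
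$$B=\{w\notin A:\ell\le|w|\le x\}.$$

Distinct nodes of $Z$ with the same layer and label have disjoint prefix sets and disjoint suffix sets. Indeed, on one side the word and the label identify the trie node, and on the other side the word contains a complete copy of $g$. It follows that if $uv\in A$ and $u$ ends in the label of $z$, then
$$u\in U_z\iff v\in V_z.\tag{1}$$

We check the hypotheses of Lemma A.1. Condition (iii) is immediate. For nodes in the same layer, (i) follows from (1). For nodes in different layers, a prefix of the later node followed by a suffix of the earlier one has length in $(\ell,2\ell]$, so it lies in $B$.

For (ii), take all positions of $w$ if $|w|\le2\ell$, and the positions $\ell<i\le2\ell$ otherwise. This gives at least $\ell\ge d$ positions. At each, the word lengths in $U_zw_{>i}$ and $w_{\le i}V_z$ are at most $x$ and sum to $|w|+\ell\ge2\ell$.

If one length exceeds $\ell$, the corresponding set lies in $B$. Otherwise both lengths equal $\ell$. If both sets met $A$, then (1) would give $w_{>i}\in V_z$ and $w_{\le i}\in U_z$, and hence $w\in A$. So one of the two sets lies in $B$.

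All words of $A\cup B$ have length at most $x$. Lemma A.1 therefore gives
$$\rho_x(n,N)\ge\frac{2^h}{N+1}\ge2^{x/50},$$
provided that $C$ is large enough. ∎
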